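\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\Reg}{\operatorname{Reg}}
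\newcommand{\dist}{\operatorname{dist}}

\title{Relative Degrees Determine the Minimax Regret of Learning\\
Convex Costs in Linear Systems with Input Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constants, the loss from controlling a linear system
while its input and output costs are learned from sporadic noisy evaluations. The
plant is known and stable, and its state is measured. It is driven by white noise
that includes the input directions and has a uniform relative degree $q$ to the
outputs. The costs are strongly convex, H\"older of non-integer order $s>2$, and
equal to known quadratics outside a bounded set. We show that an error in the
input cost matters through its $H^1$ norm, but an error in the output cost matters
only through its $H^{-a}$ norm. Here $a=2r-1$ if $q=1$ and
$a=\frac{2r-1}{2q-1}-\frac12$ if $q\ge2$, where $r$ is the relative degree from
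input to output. We then prove matching upper and lower bounds on the regret
against the best causal, possibly nonlinear, controller. They hold for every
deterministic evaluation schedule with a minimum spacing. With periodic
evaluations, an unknown cost on $p$ outputs has minimax regret of order $\log T$
if $p<2a$, $\log^2T$ if $p=2a$, and $T^{(p-2a)/(2s+p)}$ if $p>2a$. An unknown cost
on $m$ inputs has minimax regret of order $T^{(m+2)/(2s+m)}$. A
certainty-equivalent controller attains all these rates without probing.
\end{abstract}

\noindent\textbf{Keywords:} Learning-based control; unknown costs; minimax regret;
relative degree; nonparametric estimation.

\section{Introduction}

We study the control of a linear time-invariant (LTI) system whose performance is
measured by a cost $\phi(u)+\psi(y)$ that the controller does not know. Occasional
noisy values of $\phi$ and $\psi$ along the trajectory are its only source of
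information. Cothren, Bianchin, and Dall'Anese~\cite{CBD} introduced this
observation model into feedback optimization~\cite{CDB,HBHD}. They expand both
costs in a basis, truncate the expansions, and feed the estimated gradients to a
gradient-flow controller. Their tracking bounds are stated in terms of the
estimation error and of the gradients of the two truncation errors.

Such bounds take the learning error as given. They leave open how well one can
control with a given supply of evaluations, how many basis functions are needed,
and whether the closed loop produces informative data by itself. They also suggest
that both gradients must be learned accurately. This would be expensive: from $N$
noisy values of an $s$-smooth function of $d$ variables, the best mean-square
error for the gradient is of order $N^{-2(s-1)/(2s+d)}$~\cite{Stone}.

We answer these questions for plants driven by white noise that includes the input
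directions. The suggestion is correct for $\phi$ and wrong for $\psi$. An input
needs time to affect the output, and in the meantime the noise moves the output
across the fine features of $\psi$. These features therefore have little influence
on the optimal input. How little is decided by two integers, the relative degrees
from the input and from the noise to the output. Below a critical number of
outputs, an infinite-dimensional class of output costs has regret of the same order
as a single unknown parameter.

\textbf{Related Works.} Costs are learned from infrequent user feedback
in~\cite{SDMB,OBD}, and with an LTI plant in the loop in~\cite{CBD}. These works
give upper bounds relative to a static optimizer. In bandit linear control, regret
of order $\sqrt T$, up to logarithms, is known against linear policies, both for a
fixed convex cost~\cite{PH} and for changing smooth strongly convex
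costs~\cite{CK,SL}. Polylogarithmic regret against linear policies is known when
the cost functions are revealed~\cite{AHS}. Our costs are fixed and are reported
separately, and our benchmark includes all nonlinear policies. For linear
diffusions with known convex costs and finitely many unknown drift parameters,
\cite{GHZ} proves Lipschitz stability of the optimal feedback, and \cite{STZ}
proves a performance gap that is quadratic in the parameter error.

That control can be easier than estimation has been observed before. The closest
result is that of Mou~\cite{Mou}, who learns the control of an elliptic diffusion
from off-policy noisy rewards and proves oracle inequalities with rates faster than
those of regression. See also~\cite{WBG} on fast rates for policy regret,
and~\cite{Para} on parabolic equations with an unknown potential. To our knowledge,
neither the dependence on the relative degrees nor the minimax regret for the model
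of~\cite{CBD} under stochastic disturbances was known. The classical tools used in
the proofs are credited in the Appendix.

\textbf{Contributions.} Under Assumptions~\ref{as:plant}--\ref{as:data} below, we
prove three results. \emph{(C1)} We find the sharp Sobolev exponents that govern
the loss from using a wrong cost model. The model error need not be small, and the
noise may be degenerate. \emph{(C2)} We bound the regret of a certainty-equivalent
controller that uses a growing truncated basis. It needs no probing signal, no
recorded data, and no hypothesis on the learning error. \emph{(C3)} We prove a
matching lower bound for every admissible plant and schedule.

\textbf{Organization.} Section~\ref{S:problem} states the problem.
Section~\ref{S:main} describes the controller and the main results.
Section~\ref{S:examples} gives examples, and Section~\ref{S:concl} concludes. All
proofs are in the Appendix.\footnote{\textbf{Notation.} $|\cdot|$ is the Euclidean
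norm, $\jb{k}=(1+|k|^2)^{1/2}$, and $\ball_\varrho=\{x\in\R^n:|x|\le\varrho\}$. The
norm of the Sobolev space $H^\kappa$ is given by
$\|f\|_\kappa^2=\int\jb{k}^{2\kappa}|\hat f(k)|^2dk$. $\EE_t$ is conditional
expectation given the past at time $t$. The letter $c$ denotes a positive constant
that may change between occurrences, and $X\lesssim Y$ means $cX\le Y$. Constants
depend only on the plant and on $R,Q,\mu,\ell,M,s_u,s_y,\sigma,\Delta$ below,
unless a subscript indicates otherwise.}

\section{Problem Formulation}\label{S:problem}

Let $W$ be a standard vector Brownian motion. The plant is
\begin{equation}\label{eq:plant}
dx=(Ax+Bu)\,dt+E\,dW,\qquad y=Cx,\qquad x_0=0,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, and $y\in\R^p$. The matrices are known and the state
is measured. Colored disturbances can be included in the state.

\begin{assumption}\label{as:plant}
$A$ is Hurwitz, $(A,E)$ is controllable, and $B=E\Theta$ for some matrix $\Theta$.
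Moreover, $Ce^{A\tau}B\zeta=0$ for all $\tau\ge0$ only if $\zeta=0$.
\end{assumption}

\begin{assumption}\label{as:degree}
There is $q\ge1$ such that $CA^iE=0$ for $0\le i\le q-2$ and $CA^{q-1}E$ has rank
$p$.
\end{assumption}

The condition $B=E\Theta$ says that every input direction carries some noise. Given
this, controllability loses no generality, because the state never leaves the
controllable subspace of $(A,E)$. The last part of Assumption~\ref{as:plant}
excludes inputs that have no effect on $y$. Assumption~\ref{as:degree} is automatic
when $p=1$. Let
\[
r:=\min\{i\ge1:\ CA^{i-1}B\neq0\}.
\]
Then $q\le r<\infty$. No rank condition is placed on $CA^{r-1}B$.

The costs are
\[
\phi(u)=\tfrac12u^\top Ru+f_u(u),\qquad \psi(y)=\tfrac12y^\top Qy+f_y(y),
\]
where $R,Q\succ\mu I$ are known and $\mu>0$. We index the two costs by
$z\in\{u,y\}$, and put $d_u=m$, $d_y=p$, and $\theta=(f_u,f_y)$. The nonempty set
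$\mathcal U\subseteq\{u,y\}$ lists the unknown costs.

\begin{assumption}\label{as:cost}
For $z\notin\mathcal U$, $f_z=0$. For $z\in\mathcal U$, $f_z$ is supported in
$\cD_z=[-\ell,\ell]^{d_z}$ and has H\"older norm $\|f_z\|_{C^{s_z}}\le M$, where
$s_z>2$ is not an integer. Moreover, $\nabla^2\phi\succeq\mu I$ and
$\nabla^2\psi\succeq\mu I$.
\end{assumption}

We write $\cF=\cF_u\times\cF_y$ for this class, which the controller knows. The
constants $\ell,M>0$ may be arbitrarily large.

\begin{assumption}\label{as:data}
Evaluations arrive at finitely or infinitely many deterministic times
$t_1<t_2<\cdots$, with $t_1\ge\Delta$ and $t_{k+1}-t_k\ge\Delta>0$. At each of
them, the current value of $\phi(u)$, of $\psi(y)$, or of each is reported,
according to a deterministic pattern. Every report carries independent
$\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.
\end{assumption}

Let $N_z(t)$ count the reports of cost $z$ in $[0,t]$. A \emph{controller} chooses
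$u$ predictably from the past of $W$, the earlier reports, and an independent
random seed. Its cost and its regret are
\[
\Cost_T(u)=\EE\int_0^T\big(\phi(u_t)+\psi(y_t)\big)dt,\qquad
\Reg_T=\Cost_T(u)-\inf_{u'}\Cost_T(u'),
\]
where the infimum is over all controllers that know $\theta$.

\begin{problem}
For each evaluation schedule, find the order of $\inf\sup_{\theta\in\cF}\Reg_T$,
where the infimum is over controllers that do not know $\theta$. Find a controller
that attains it.
\end{problem}

\begin{rem}[Relationship with steady-state optimization]
Put $g(\tau)=Ce^{A\tau}B$. For known $\theta$, the long-run optimal input is a
Lipschitz feedback $u=\pi_\theta(x)$, determined by
\begin{equation}\label{eq:opt}
\nabla\phi(u_t)+\EE_t\int_0^\infty g(\tau)^\top\nabla\psi(y_{t+\tau})\,d\tau=0;
\end{equation}
see Lemmas~\ref{lem:feedback} and~\ref{lem:regret}. For constant signals,
\eqref{eq:opt} becomes $\nabla\phi(u)+G^\top\nabla\psi(y)=0$ with $G=-CA^{-1}B$.
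This is the equilibrium condition of the gradient flow in~\cite{CBD}. That work
treats absolutely continuous disturbances and tracks the steady-state optimizer.
Under white noise the plant does not settle, so we compare with the best causal
controller.
\end{rem}

\section{Certainty-Equivalent Controller with Concurrent Learning}\label{S:main}

The controller applies the optimal feedback of its current cost model. It refits a
cost whenever the number of reports of that cost has doubled.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Framework 1.} Initialize $\bar\theta=(\bar f_u,\bar f_y)=(0,0)$.

\emph{Learning.} When $N_z(t)$ reaches a power of two, $z\in\mathcal U$, replace
$\bar f_z$ by the estimate~\eqref{eq:fit}.

\emph{Feedback control.} Apply $u_t=\pi_{\bar\theta}(x_t)$, where $\bar\theta$ is
the model held just before $t$.}}
\end{center}

\subsection{Main results}

Define
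\begin{equation}\label{eq:a}
a_u:=-1,\qquad
a_y:=\begin{cases}2r-1,& q=1,\\[2pt]
\dfrac{2r-1}{2q-1}-\dfrac12,& q\ge2.\end{cases}
\end{equation}
Since $q\le r$, we have $a_y\ge1/2$. Let $J_\theta(\theta')$ be the long-run
average cost of the feedback $\pi_{\theta'}$ when the true cost is $\theta$.

\begin{theorem}[Loss from a wrong cost model]\label{thm:model}
Let Assumptions~\ref{as:plant}--\ref{as:cost} hold. For all
$\theta=(f_u,f_y)$ and $\theta'=(f'_u,f'_y)$ in $\cF$,
\begin{equation}\label{eq:model}
0\le J_\theta(\theta')-J_\theta(\theta)\lesssim
\|f_u-f_u'\|_{1}^2+\|f_y-f_y'\|_{-a_y}^2 .
\end{equation}
For $z\in\mathcal U$, the Sobolev exponent $-a_z$ cannot be lowered.
\end{theorem}

Thus the output cost is measured in a norm that is weaker than the gradient norm by
$a_y+1\ge3/2$ derivatives. For example, suppose that a model in $\cF_y$ reproduces
the $N_b$ lowest Fourier coefficients of $f_y$. Its loss is
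$O(N_b^{-2(s_y+a_y)/p})$, whereas the squared gradient error would give
$O(N_b^{-2(s_y-1)/p})$.

To state the second result, write $(d,s,a)=(d_z,s_z,a_z)$ and set
\[
\cE_z(N):=\begin{cases}
(N+3)^{-1},& d<2a,\\
(N+3)^{-1}\log(N+3),& d=2a,\\
(N+3)^{-2(s+a)/(2s+d)},& d>2a,
\end{cases}
\qquad
I_T:=\sum_{z\in\mathcal U}\int_0^T\cE_z(N_z(t))\,dt .
\]

\begin{theorem}[Minimax regret]\label{thm:regret}
Let Assumptions~\ref{as:plant}--\ref{as:data} hold. There is $c>0$ such that, for
every schedule and every $T>0$:
\begin{enumerate}
\item[(i)] Framework~1 satisfies $\sup_{\theta\in\cF}\Reg_T\le c^{-1}(I_T+1)$;
\item[(ii)] every controller satisfies $\sup_{\theta\in\cF}\Reg_T\ge cI_T-c^{-1}$.
\end{enumerate}
Part (ii) remains true if the controller may choose freely, from its past
information, the points at which the costs are evaluated.
\end{theorem}

\begin{corollary}[Periodic evaluations]\label{cor:periodic}
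Under the same assumptions, suppose that each unknown cost is reported
periodically. If only $\psi$ is unknown, then as $T\to\infty$ the minimax regret
has order
\[
\log T\ \ \text{if } p<2a_y,\qquad
\log^2T\ \ \text{if } p=2a_y,\qquad
T^{\frac{p-2a_y}{2s_y+p}}\ \ \text{if } p>2a_y .
\]
If only $\phi$ is unknown, it has order $T^{(m+2)/(2s_u+m)}$. If both are unknown,
it has the larger of the two orders.
\end{corollary}

\begin{rem}[Tracking and probing]
By Lemma~\ref{lem:regret}, both bounds of Theorem~\ref{thm:regret} also hold for
$\EE\int_0^T|u_t-u_t^*|^2dt$, where $u^*$ is the input generated by $\pi_\theta$.
The last sentence of the theorem shows that probing and active queries cannot
improve the rates. The state dimension affects only the constants.
\end{rem}

\subsection{Parameter learning}\label{S:learning}

Fix $z\in\mathcal U$ and drop it from the notation. We use the basis
$b_l(z)=e^{i\pi l\cdot z/(2\ell)}$, $l\in\mathbb Z^d$, with coefficients
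$f[l]=\int f\,\overline{b_l}$. The constants $\delta\le\Delta/2$ and $\varrho_1$
are fixed in Appendices~\ref{ap:density} and~\ref{ap:upper}.

Suppose that the $k$th report of this cost arrives at time $t$ and is taken at the
point $z_k$. Let $Y_k$ be the report minus the known quadratic term. Let $\iota_k$
be the indicator of $|x_{t-\delta}|\le\varrho_1$. Let $\rho_k$ be the conditional
density of $z_k$ given the past at time $t-\delta$. This density is determined by
$x_{t-\delta}$ and the feedback in use, so the controller knows it. After $N$
reports, set $\Lambda=N^{1/(2s+d)}$ and
\begin{equation}\label{eq:fit}
\bar\alpha_l=\frac{1}{\sum_{k\le N}\iota_k}\sum_{k\le N}
\iota_k\,\frac{Y_k\,\mathbf 1_{\cD}(z_k)\,\overline{b_l(z_k)}}{\rho_k(z_k)},
\qquad
\bar f\in\operatorname*{arg\,min}_{f\in\cF_z}
\sum_{|l|\le\Lambda}\jb{l}^{-2a}\big|f[l]-\bar\alpha_l\big|^2,
\end{equation}
with $0/0=0$. The class is compact in the uniform norm, so a measurable minimizer
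exists. This is a shape-constrained least-squares fit of about $N^{d/(2s+d)}$
coefficients, weighted as in Theorem~\ref{thm:model}.

\section{Illustrative Examples}\label{S:examples}

In the following examples only $\psi$ is unknown, evaluations are periodic, and
$s=s_y$. The rates come from Corollary~\ref{cor:periodic}.

\begin{example}[Force disturbance]
Take a fully actuated, damped mass--spring system with $p$ positions as outputs.
Let white noise act on the forces. Then $q=r=2$ and $a_y=1/2$. The regret has order
$\log^2T$ for $p=1$, and $T^{(p-1)/(2s+p)}$ for $p\ge2$.
\end{example}

\begin{example}[Actuator lag]
Add a first-order lag to each actuator, with white noise at its input. Now $q=2$,
$r=3$, and $a_y=7/6$. The regret has order $\log T$ for $p\le2$.
\end{example}

\begin{example}[Moving reference]
In the first example, measure the positions relative to a nondegenerate
Ornstein--Uhlenbeck reference. Then $q=1$, $r=2$, and $a_y=3$. The regret has order
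$\log T$ for $p\le5$, and $\log^2T$ for $p=6$. For $p=5$ and $s=5/2$, a bound based
on the gradient error would give only $T^{7/10}$.
\end{example}

\section{Conclusions}\label{S:concl}

Under Assumptions~\ref{as:plant}--\ref{as:data}, the price of an unknown input cost
is that of estimating its gradient. The price of an unknown output cost is smaller
by an amount that the two relative degrees determine. Certainty equivalence attains
both rates without probing. The results concern information: we make no claim about
the effort needed to compute $\pi_\theta$, $\rho_k$, or the fit~\eqref{eq:fit}.
Plants with noise-free input directions, nonuniform noise relative degrees, output
feedback, and costs that are unknown on the whole space remain open.

\begin{thebibliography}{99}\small
\bibitem{AHS} N.~Agarwal, E.~Hazan, and K.~Singh. Logarithmic regret for online
control. \emph{NeurIPS}, 2019.
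\bibitem{CK} A.~Cassel and T.~Koren. Bandit linear control. arXiv:2007.00759, 2020.
\bibitem{CDB} M.~Colombino, E.~Dall'Anese, and A.~Bernstein. Online optimization as
a feedback controller: Stability and tracking. \emph{IEEE Trans. Control Netw.
Syst.}, 7:422--432, 2020.
\bibitem{CBD} L.~Cothren, G.~Bianchin, and E.~Dall'Anese. Data-enabled gradient
flow as feedback controller: Regulation of linear dynamical systems to minimizers
of unknown functions. \emph{L4DC}, 2022. arXiv:2112.01652.
\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality:
A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.
\bibitem{GM} B.~Goldys and B.~Maslowski. Ergodic control of semilinear stochastic
equations and the Hamilton--Jacobi equation. \emph{J. Math. Anal. Appl.}, 234, 1999.
\bibitem{GLPS} F.~Golse, P.-L. Lions, B.~Perthame, and R.~Sentis. Regularity of the
moments of the solution of a transport equation. \emph{J. Funct. Anal.},
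76:110--125, 1988.
\bibitem{GW} A.~Guillin and F.-Y. Wang. Degenerate Fokker--Planck equations: Bismut
formula, gradient estimate and Harnack inequality. \emph{J. Differential
Equations}, 253:20--40, 2012.
\bibitem{GHZ} X.~Guo, A.~Hu, and Y.~Zhang. Reinforcement learning for linear-convex
models with jumps via stability analysis of feedback controls. arXiv:2104.09311,
2021.
\bibitem{Haj} P.~Haj{\l}asz. Sobolev spaces on an arbitrary metric space.
\emph{Potential Anal.}, 5:403--415, 1996.
\bibitem{HBHD} A.~Hauswirth, S.~Bolognani, G.~Hug, and F.~D\"orfler. Optimization
algorithms as robust feedback controllers. arXiv:2103.11329, 2021.
\bibitem{Mou} W.~Mou. Is RL fine-tuning harder than regression? A PDE learning
approach for diffusion models. arXiv:2509.02528, 2025.
\bibitem{NHR} A.~Y. Ng, D.~Harada, and S.~Russell. Policy invariance under reward
transformations: Theory and application to reward shaping. \emph{ICML}, 1999.
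\bibitem{OBD} A.~M. Ospina, N.~Bastianello, and E.~Dall'Anese. Feedback-based
optimization with sub-Weibull gradient errors and intermittent updates.
arXiv:2109.06343, 2021.
\bibitem{PS} S.~Peng and Y.~Shi. Infinite horizon forward--backward stochastic
differential equations. \emph{Stochastic Process. Appl.}, 85:75--92, 2000.
\bibitem{PH} O.~Plevrakis and E.~Hazan. Geometric exploration for online control.
arXiv:2010.13178, 2020.
\bibitem{SDMB} A.~Simonetto, E.~Dall'Anese, J.~Monteil, and A.~Bernstein.
Personalized optimization with user's feedback. \emph{Automatica}, 131:109767, 2021.
\bibitem{Singh} S.~Singh, A.~Uppal, B.~Li, C.-L. Li, M.~Zaheer, and B.~P\'oczos.
Nonparametric density estimation under adversarial losses. \emph{NeurIPS}, 2018.
\bibitem{Stone} C.~J. Stone. Optimal global rates of convergence for nonparametric
regression. \emph{Ann. Statist.}, 10:1040--1053, 1982.
\bibitem{SL} Y.~J. Sun and Z.~Lu. Tight rates for bandit control beyond quadratics.
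arXiv:2410.00993, 2024.
\bibitem{STZ} L.~Szpruch, T.~Treetanthiploet, and Y.~Zhang.
Exploration-exploitation trade-off for continuous-time episodic reinforcement
learning with linear-convex models. arXiv:2112.10264, 2021.
\bibitem{WBG} S.~Wang, J.~Blanchet, and P.~Glynn. Fast convergence of policy regret
in learning stochastic optimal control. arXiv:2605.26361, 2026.
\bibitem{Para} When can an optimal control be learned from noisy data? A dichotomy
for parabolic equations with an unknown potential. arXiv:2612.35069, 2026.
\end{thebibliography}

\appendix

\section{Proofs of the Main Results}

We first show that regret is equivalent to a tracking error. We then rewrite a
perturbation $f$ of the output cost as a term $v\cdot Sf(x)$ that is linear in the
input. The operator $S$ involves only a Gaussian process, and we estimate it from
both sides. These two estimates yield the upper and lower bounds.

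Throughout, $K$ is the LQR gain for the cost $\theta=0$, and $A_K=A+BK$ is Hurwitz.
A \emph{$\theta$-loop} is a solution of the state equation with $u=\pi_\theta(x)$
and a square-integrable initial state. We put $v_\theta(x)=\pi_\theta(x)-Kx$.

\subsection{Optimal Feedback for a Known Cost}

The two lemmas below hold for any filtration in which $W$ is a Brownian motion. The
first uses the monotonicity method for forward--backward equations~\cite{PS,GHZ}.

\begin{lemma}\label{lem:feedback}
There are maps $\pi_\theta$, with $\pi_0(x)=Kx$, such that, uniformly in
$\theta\in\cF$:
\begin{enumerate}
\item[(i)] every $\theta$-loop satisfies~\eqref{eq:opt};
\item[(ii)] $\pi_\theta$ is Lipschitz and $v_\theta$ is bounded;
\item[(iii)] two $\theta$-loops with the same noise satisfy
$\EE|x_t-x_t'|^2\lesssim e^{-ct}\EE|x_0-x_0'|^2$;
\item[(iv)] $\zeta\mapsto\pi_\theta(x+B\zeta)$ is a bi-Lipschitz bijection of
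$\R^m$, uniformly in $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the initial state, and let $\cR(u)_t$ be the left side of~\eqref{eq:opt}. For
$T\ge0$ and small $\beta>0$, put $w(t)=e^{-\beta|t-T|}$ and
$\jb{u,u'}_w=\EE\int_0^\infty w\,u\cdot u'\,dt$. All choices of $T$ give the same
space of adapted processes. On it, $\cR$ is Lipschitz, uniformly in $T$ and in
small $\beta$. For two inputs, write $\tilde u=u-u'$, $\tilde y=y-y'$, and
$\tilde\psi=\nabla\psi(y)-\nabla\psi(y')$. Since $\tilde y=g*\tilde u$,
\[
\jb{\cR(u)-\cR(u'),\tilde u}_w\ge\mu\|\tilde u\|_w^2+\jb{\tilde\psi,\tilde y}_w
+\EE\iint\big(w(t)-w(t+\tau)\big)\,
\tilde\psi_{t+\tau}\cdot g(\tau)\tilde u_t\,d\tau\,dt .
\]
The second term is nonnegative. The third is $O(\beta)\|\tilde u\|_w^2$, because
\[
|w(t)-w(t+\tau)|\le2\sinh(\beta\tau/2)\sqrt{w(t)w(t+\tau)} .
\]
For small $\beta$, the map $\cR$ is therefore strongly monotone and Lipschitz. It
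has a unique zero $u^\circ$, and
\begin{equation}\label{eq:residual}
\|u-u^\circ\|_w\le(2/\mu)\|\cR(u)\|_w .
\end{equation}

Apply from $x_0$ the input that is the zero of $\cR$ for $x_0'$. Its residual
satisfies $\EE|\cR_t|^2\lesssim e^{-ct}\EE|x_0-x_0'|^2$, with $c$ independent of
$\beta$. Take $\beta<c$. By~\eqref{eq:residual}, the two zeros satisfy
$\|\tilde u\|_w^2\lesssim e^{-\beta T}\EE|x_0-x_0'|^2$. Variation of constants
gives the same bound for $\EE|x_T-x_T'|^2$.

Let $y^x$ be the output produced by $u^\circ$ from the deterministic state $x$.
Define
\[
P_\theta(x)=\EE\int_0^\infty e^{A^\top\tau}C^\top\nabla\psi(y^x_\tau)\,d\tau,
\qquad \pi_\theta(x)=(\nabla\phi)^{-1}\big(-B^\top P_\theta(x)\big).
\]
Both maps are Lipschitz by the preceding estimate. The restriction of $u^\circ$ to
$[t,\infty)$ solves the same equation from $x_t$. By uniqueness, it is the solution
for a deterministic initial state, evaluated at $x_t$ and at the shifted noise.
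Hence~\eqref{eq:opt} reads $\nabla\phi(u^\circ_t)=-B^\top P_\theta(x_t)$, that is,
$u^\circ_t=\pi_\theta(x_t)$. This proves (i) and (iii).

The LQR input solves~\eqref{eq:opt} for $\theta=0$, so $\pi_0(x)=Kx$. Under
$\theta$, its residual is bounded independently of the initial state. Thus
\eqref{eq:residual} with $T=0$ gives $|P_\theta-P_0|\lesssim1$. The identity
$R\pi_\theta+\nabla f_u(\pi_\theta)=-B^\top P_\theta$ then gives (ii).

For (iv), compare the loops from $x$ and $x'$, where $x-x'=B\zeta$. Then
$g(t)\zeta=\tilde y_t-(g*\tilde u)_t$. Using this and~\eqref{eq:opt},
\begin{align*}
\big(P_\theta(x)-P_\theta(x')\big)\cdot B\zeta
&=\EE\int_0^\infty\Big(\tilde\psi\cdot\tilde y
+\big(\nabla\phi(u)-\nabla\phi(u')\big)\cdot\tilde u\Big)dt\\
&\ge\mu\,\EE\int_0^\infty\big(|\tilde y|^2+|\tilde u|^2\big)dt
\gtrsim\int_0^\infty|g(t)\zeta|^2dt\gtrsim|\zeta|^2 .
\end{align*}
So $\zeta\mapsto B^\top P_\theta(x+B\zeta)$ is strongly monotone and Lipschitz,
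which gives (iv).
\end{proof}

If $u=Kx+v$ with $v$ bounded, the state stays within a bounded distance of the
$0$-loop with the same initial state. Together with (iii), this shows that
$\theta$-loops started at the origin in the remote past converge in $L^2$. The
limits $X^\theta$ are jointly stationary and uniformly sub-Gaussian. Let
$\nu_\theta$ be the law of $X_0^\theta$, and put
\[
\dist(\theta,\theta')^2
=\EE\big|\pi_\theta(X_0^\theta)-\pi_{\theta'}(X_0^{\theta'})\big|^2 .
\]
Since $A$ is Hurwitz and $\pi_{\theta'}$ is Lipschitz,
\begin{equation}\label{eq:dist}
\EE|X_0^\theta-X_0^{\theta'}|^2+\|\pi_\theta-\pi_{\theta'}\|_{L^2(\nu_\theta)}^2
\lesssim\dist(\theta,\theta')^2 .
\end{equation}

\begin{lemma}\label{lem:regret}
Let $(x^*,u^*,y^*)$ be the $\theta$-loop from the origin. For an adapted input $u$
with $D_T:=\EE\int_0^T|u-u^*|^2dt<\infty$,
\begin{equation}\label{eq:gap}
\tfrac\mu2D_T-c^{-1}\sqrt{D_T}\le\Cost_T(u)-\Cost_T(u^*)
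\le c^{-1}\big(D_T+\sqrt{D_T}\big).
\end{equation}
Consequently, $cD_T-c^{-1}\le\Reg_T\le c^{-1}(D_T+1)$, and
\begin{equation}\label{eq:Jgap}
\tfrac\mu2\dist(\theta,\theta')^2\le J_\theta(\theta')-J_\theta(\theta)
\lesssim\dist(\theta,\theta')^2 .
\end{equation}
\end{lemma}

\begin{proof}
Expand the cost around $(u^*,y^*)$. The second-order remainder lies between
$\frac\mu2D_T$ and $c^{-1}D_T$. By~\eqref{eq:opt} and Fubini's theorem, the
first-order term equals
\[
-\EE\int_T^\infty\nabla\psi(y_t^*)\cdot Ce^{A(t-T)}(x_T-x_T^*)\,dt .
\]
This is $O(\sqrt{D_T})$, because $\EE|x_T-x_T^*|^2\lesssim D_T$. So~\eqref{eq:gap}
holds. Its left side is bounded below, so $u^*$ is optimal up to a constant. The
bounds on $\Reg_T$ follow. For~\eqref{eq:Jgap}, let $u$ be the input of the
$\theta'$-loop, divide~\eqref{eq:gap} by $T$, and let $T\to\infty$.
\end{proof}

If $D_T=\infty$, the regret is infinite as well.

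\subsection{Densities of the Closed Loop}\label{ap:density}

Let $\Sigma_t=\int_0^te^{A_K\tau}EE^\top e^{A_K^\top\tau}d\tau$. Since
$A_K=A+E\Theta K$, the pair $(A_K,E)$ is controllable. So $\Sigma_t\succ0$ for
$t>0$.

\begin{lemma}\label{lem:density}
There are $\delta\in(0,\Delta/2]$ and $\varrho_0$ with the following properties,
uniformly in $\theta$. For $t\in[\delta/2,\delta]$, the $\theta$-loop has a
transition density with
\begin{equation}\label{eq:gauss}
c\,e^{-c^{-1}|x'-e^{A_Kt}x|^2}\le\rho_t^\theta(x,x')
\le c^{-1}e^{-c|x'-e^{A_Kt}x|^2}.
\end{equation}
The law $\nu_\theta$ has a density that is $\lesssim e^{-c|x|^2}$ and is bounded
below on each ball. For measurable $F\ge0$ and $c'>0$,
\begin{equation}\label{eq:push}
\int F(\pi_\theta(x))e^{-c'|x|^2}dx\lesssim_{c'}\int F,\qquad
\int_{\ball_{\varrho_0}}\!F(\pi_\theta(x))\,dx\gtrsim\int_{\cD_u}\!F,\qquad
\int_{\ball_{\varrho_0}}\!F(Cx)\,dx\gtrsim\int_{\cD_y}\!F .
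\end{equation}
\end{lemma}

\begin{proof}
Put $h(\tau)=E^\top e^{A_K^\top(t-\tau)}\Sigma_t^{-1/2}$, so that
$\int_0^th^\top h=I$. The vector $\zeta=\int_0^th^\top dW$ is standard Gaussian. It
is independent of the process $\widetilde W_\tau=W_\tau-(\int_0^\tau h)\zeta$. Fix
$\widetilde W$ and regard the trajectory as a function of $\zeta$. Then
\[
\Sigma_t^{-1/2}(x_t-e^{A_Kt}x)=\zeta+\Phi(\zeta),\qquad
\Phi(\zeta)=\int_0^th(\tau)^\top\Theta\,v_\theta(x_\tau)\,d\tau .
\]
By Gr\"onwall's inequality, $\zeta\mapsto x_\tau$ has Lipschitz constant
$O(\sqrt t)$. By Cauchy--Schwarz, $\Phi$ is bounded and has Lipschitz constant
$O(t)$. Choose $\delta$ so that this constant is at most $1/2$. Change variables in
$\zeta$ and average over $\widetilde W$ to obtain~\eqref{eq:gauss}. Integrating
\eqref{eq:gauss} against the sub-Gaussian law $\nu_\theta$ gives the bounds on its
density.

For the first two inequalities in~\eqref{eq:push}, write $x=x^\perp+B\zeta$ with
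$B^\top x^\perp=0$. Then change variables in $\zeta$ by
Lemma~\ref{lem:feedback}(iv). The third inequality holds because $C$ has rank $p$.
\end{proof}

\subsection{Moving the Output Cost to the Input}

Let $\cP_\tau$ be the transition semigroup of the $0$-loop. For bounded continuous
$F$ on $\R^n$ and $f$ on $\R^p$, define
\[
\cK F=\int_0^\infty B^\top\nabla\cP_\tau F\,d\tau,\qquad Sf=\cK[f(C\,\cdot)] .
\]
Identity~\eqref{eq:shaping} below is a continuous-time form of reward
shaping~\cite{NHR}.

\begin{lemma}\label{lem:K}
$\cK$ preserves bounded continuous functions. It is bounded in the uniform norm and
in the norm of $L^2(\nu_0)$. If $u=Kx+v$ with $v$ bounded and adapted, then
\begin{equation}\label{eq:shaping}
\lim_{T\to\infty}\frac1T\,\EE\int_0^T\big(F(x_t)-v_t\cdot\cK F(x_t)\big)dt
=\int F\,d\nu_0 .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating the Gaussian kernel gives
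\[
|B^\top\nabla\cP_\tau F|\le
\|\Sigma_\tau^{-1/2}e^{A_K\tau}B\|\,(\cP_\tau F^2)^{1/2}.
\]
We claim that the matrix norm is $\lesssim\tau^{-1/2}e^{-c\tau}$. This is clear for
$\tau\ge1$. For $\tau\le1$, consider $t\mapsto E^\top e^{A_K^\top\tau t}\xi$ on
$[0,1]$. By Cayley--Hamilton, its components solve a monic linear differential
equation of order $n$, with constant coefficients that range over a compact set.
The uniform and $L^2$ norms of such solutions are uniformly equivalent. Hence
$|E^\top e^{A_K^\top\tau}\xi|^2\lesssim\tau^{-1}\xi^\top\Sigma_\tau\xi$, and
$B=E\Theta$ gives the claim. The mapping properties follow by integrating in
$\tau$, since $\nu_0$ is invariant for $\cP_\tau$.

It\^o's formula for $\tau\mapsto\cP_{t-\tau}F(x_\tau)$ gives
\[
\EE F(x_t)=\EE\,\cP_tF(x_0)
+\int_0^t\EE\big[v_\tau\cdot B^\top\nabla\cP_{t-\tau}F(x_\tau)\big]d\tau .
\]
Integrate over $t\in[0,T]$. The last term becomes
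$\EE\int_0^Tv_t\cdot\cK F(x_t)\,dt+O(1)$. Since
$\EE\,\cP_tF(x_0)\to\int F\,d\nu_0$, this proves~\eqref{eq:shaping}.
\end{proof}

\subsection{The Two-Sided Smoothing Estimate}

In this subsection $a=a_y$. Put $g_r=CA^{r-1}B/(r-1)!$, and let $\mathbf e$ be a
nonzero column of $g_r$. Define
\begin{equation}\label{eq:semi}
\chi(y)=e^{-|y|^2/4},\qquad
[h]^2=\int|\mathbf e\cdot k|^2\jb{k}^{-2a-2}|\hat h(k)|^2dk .
\end{equation}

The next proposition is where~\eqref{eq:a} arises. The noise erases the frequency
$k$ after a time of order $|k|^{-2/(2q-1)}$. When $q\ge2$, the output also has a
velocity, which causes further cancellation on the shorter time scale $|k|^{-1}$.
This second effect is the mechanism of velocity averaging~\cite{GLPS}.

\begin{proposition}\label{prop:S}
Let $f\in C^1(\R^p)$ have compact support.
\begin{enumerate}
\item[(i)] For every nondegenerate centered Gaussian law $\gamma$ on $\R^n$,
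$\|Sf\|_{L^2(\gamma)}\lesssim_\gamma\|f\|_{-a}$.
\item[(ii)] For every $\epsilon>0$ there are $\varrho_\epsilon$ and $c_\epsilon>0$,
independent of $f$, such that
\[
[\chi f]\le c^{-1}\|Sf\|_{L^2(\ball_{\varrho_\epsilon})}
+\epsilon\|f\|_{-a}+c_\epsilon^{-1}\|f\|_{-a-1}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By approximation, we may take $f$ smooth. Put $C_\tau=Ce^{A_K\tau}$ and
$\Gamma_\tau=C\Sigma_\tau C^\top$. We have $CA_K^i=CA^i$ for $i\le r-1$, and
$q\le r$. Hence, as $\tau\to0$,
\[
C_\tau B=\tau^{r-1}\big(g_r+O(\tau)\big),\qquad
\Gamma_\tau=\tau^{2q-1}\big(\Gamma+O(\tau)\big),\qquad\Gamma\succ0 .
\]
With $G(k,\tau)=(C_\tau B)^\top k\,e^{-k^\top\Gamma_\tau k/2}$, Fourier inversion
gives
\[
Sf(x)=\frac{i}{(2\pi)^p}\int_0^\infty\!\!\int
\hat f(k)\,G(k,\tau)\,e^{ik\cdot C_\tau x}\,dk\,d\tau .
\]
Fix a small $\tau_0>0$. For $\tau\ge\tau_0$ we have
$\Gamma_\tau\succeq\Gamma_{\tau_0}\succ0$, and $C_\tau B$ decays exponentially. So
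these times contribute $O(\|f\|_{-a-1})$, uniformly in $x$. It suffices to treat
the part $S_1f$ with $\tau\le\tau_0$. If $\gamma$ has covariance $\Xi$ and
$|\xi|_\Xi^2=\xi^\top\Xi\xi$, then
\begin{align*}
\|S_1f\|_{L^2(\gamma)}^2&=(2\pi)^{-2p}
\iint\hat f(k)\overline{\hat f(k')}\,\sM(k,k')\,dk\,dk',\\
\sM(k,k')&=\int_0^{\tau_0}\!\!\int_0^{\tau_0}G(k,\tau)\cdot G(k',\tau')\,
e^{-|C_\tau^\top k-C_{\tau'}^\top k'|_\Xi^2/2}\,d\tau\,d\tau' .
\end{align*}
On this range, $|G(k,\tau)|\lesssim|k|\tau^{r-1}e^{-c|k|^2\tau^{2q-1}}$.

\emph{Step 1: a bound on the kernel.} We show that
\begin{equation}\label{eq:kernel}
|\sM(k,k')|\lesssim\jb{k}^{-a}\jb{k'}^{-a}e^{-c|k-k'|^2},
\end{equation}
with constants that may depend on $\gamma$. Part (i) then follows from Schur's
test.

Let $q=1$. Since $C$ has rank $p$,
\[
|C_\tau^\top k-C_{\tau'}^\top k'|_\Xi^2\ge
c|k-k'|^2-c^{-1}\big(\tau^2|k|^2+\tau'^2|k'|^2\big).
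\]
For small $\tau_0$, half of the damping in $G$ absorbs the negative terms. Then
\eqref{eq:kernel} follows from
$\int_0^{\tau_0}|k|\tau^{r-1}e^{-c|k|^2\tau}d\tau\lesssim\jb{k}^{1-2r}$.

Let $q\ge2$. The rows of $C$ and $CA$ are linearly independent. Indeed, suppose
$k^\top C+l^\top CA=0$. Multiplying by $A^{q-2}E$ gives $l=0$, and then $k=0$. Also,
\[
C_\tau^\top k-C_{\tau'}^\top k'
=\big(C+O(\tau_0)\big)^\top(k-k')+\big(CA+O(\tau_0)\big)^\top(\tau-\tau')k .
\]
For small $\tau_0$, the norm of this vector is $\gtrsim|k-k'|+|k||\tau-\tau'|$. By
symmetry, $|k|$ can be replaced by $\lambda=\max(|k|,|k'|)$. The kernel
$e^{-c\lambda^2(\tau-\tau')^2}$ defines an operator on $L^2(0,\tau_0)$ of norm
$\lesssim\jb{\lambda}^{-1}\le\jb{k}^{-1/2}\jb{k'}^{-1/2}$. Finally,
\[
\int_0^{\tau_0}|G(k,\tau)|^2d\tau\lesssim\jb{k}^{2-2(2r-1)/(2q-1)}=\jb{k}^{1-2a}.
\]
These three estimates give~\eqref{eq:kernel}.

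\emph{Step 2: the high-frequency limit.} Choose $\gamma$ so that $Cx$ is standard
Gaussian if $q=1$, and $(Cx,CAx)$ is standard Gaussian if $q\ge2$. Write
$k=\lambda\vartheta$ with $|\vartheta|=1$, and $k'=k+\xi$. We claim that, as
$\lambda\to\infty$,
\begin{equation}\label{eq:limit}
\lambda^{2a}\,\sM(k,k')\to\mathfrak m(\vartheta)\,e^{-|\xi|^2/2},
\end{equation}
uniformly in $\vartheta$ and locally uniformly in $\xi$, where
\[
\mathfrak m(\vartheta)=|g_r^\top\vartheta|^2\times
\begin{cases}
\Big(\int_0^\infty t^{r-1}e^{-t\,\vartheta^\top\Gamma\vartheta/2}\,dt\Big)^2,&q=1,\\[6pt]
\sqrt{2\pi}\int_0^\infty t^{2r-2}e^{-t^{2q-1}\vartheta^\top\Gamma\vartheta}\,dt,&q\ge2 .
\end{cases}
\]
For $q=1$, substitute $\tau=t/\lambda^2$ and $\tau'=t'/\lambda^2$. Then
$C_\tau^\top k-C_{\tau'}^\top k'\to-C^\top\xi$. The rescaled integrand is
$\lesssim(tt')^{r-1}e^{-c(t+t')}$.

For $q\ge2$, substitute $\tau=\lambda^{-2/(2q-1)}t$ and $\tau'=\tau+t'/\lambda$.
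Then $\tau'/\tau\to1$, and
\[
C_\tau^\top k-C_{\tau'}^\top k'\to-C^\top\xi-t'(CA)^\top\vartheta .
\]
The limit has squared $\Xi$-norm $|\xi|^2+t'^2$. The rescaled integrand is
$\lesssim t^{r-1}e^{-ct^{2q-1}}e^{-ct'^2}$.

In both cases, dominated convergence along convergent sequences
$(\vartheta,\xi)$ proves~\eqref{eq:limit}. The function $\mathfrak m$ is
continuous, and $\mathfrak m(\vartheta)\gtrsim|\mathbf e\cdot\vartheta|^2$.

\emph{Step 3: comparison with a positive kernel.} Put
\[
\sM_0(k,k')=(2/\pi)^{p/2}\int\mathfrak m(l/|l|)\,\jb{l}^{-2a}
e^{-|k-l|^2-|k'-l|^2}dl .
\]
Since $|k-l|^2+|k'-l|^2=\frac12|k-k'|^2+2|l-\frac{k+k'}2|^2$, this kernel also
satisfies \eqref{eq:kernel} and~\eqref{eq:limit}. The convolution of $\hat f$ with
$e^{-|\cdot|^2}$ is a constant multiple of $\widehat{\chi f}$. So the quadratic
form of $\sM_0$ is $\gtrsim[\chi f]^2$.

Given $\epsilon'>0$, \eqref{eq:kernel} and~\eqref{eq:limit} imply that
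\[
|\sM-\sM_0|(k,k')\le\epsilon'\jb{k}^{-a}\jb{k'}^{-a}e^{-c|k-k'|^2/2}
\]
outside a bounded set of pairs $(k,k')$. By Schur's test, the quadratic form of
$\sM-\sM_0$ is at most
$c^{-1}\epsilon'\|f\|_{-a}^2+c_{\epsilon'}^{-1}\|f\|_{-a-1}^2$ in absolute value.
This proves (ii) with $L^2(\gamma)$ in place of $L^2(\ball_{\varrho_\epsilon})$.
Finally, apply (i) with covariance $2\Xi$ to get
\[
\int_{|x|>\varrho}|Sf|^2d\gamma\lesssim e^{-c\varrho^2}\|f\|_{-a}^2 .
\]
A large $\varrho$ completes the proof.
\end{proof}

\subsection{Proof of the Inequality in Theorem~\ref{thm:model}}

Write $\tilde f_z=f_z-f_z'$ and $\mathsf d=\dist(\theta,\theta')$. Primes refer to
$\theta'$, and all loops are stationary. Add~\eqref{eq:Jgap} to the same inequality
with $\theta$ and $\theta'$ exchanged:
\begin{equation}\label{eq:sum}
\mu\,\mathsf d^2\le\EE\big[\tilde f_u(u_0')-\tilde f_u(u_0)\big]
+\EE\big[\tilde f_y(y_0')-\tilde f_y(y_0)\big].
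\end{equation}

For the first term we use two standard facts about the Hardy--Littlewood maximal
operator $\mathcal M$. It is bounded on $L^2(\R^m)$, and every $f\in C^1$ satisfies
\[
|f(u)-f(u')|\lesssim|u-u'|\big(\mathcal M|\nabla f|(u)+\mathcal M|\nabla f|(u')\big);
\]
see~\cite{Haj}. By Lemma~\ref{lem:density}, $u_0$ and $u_0'$ have bounded
densities. So the first term is $\lesssim\mathsf d\,\|\tilde f_u\|_1$.

By~\eqref{eq:shaping}, the second term equals
\[
\int(v_{\theta'}-v_\theta)\cdot S\tilde f_y\,d\nu_\theta
+\int v_{\theta'}\cdot S\tilde f_y\,d(\nu_{\theta'}-\nu_\theta).
\]
Both stationary densities are bounded by a multiple of one Gaussian density. Factor
their difference as
$(\sqrt{\nu_{\theta'}}-\sqrt{\nu_\theta})(\sqrt{\nu_{\theta'}}+\sqrt{\nu_\theta})$.
By Cauchy--Schwarz, \eqref{eq:dist}, and Proposition~\ref{prop:S}(i), the second
term is
\begin{equation}\label{eq:hell}
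\lesssim\big(\mathsf d+\|\sqrt{\nu_\theta}-\sqrt{\nu_{\theta'}}\|_{L^2}\big)
\|\tilde f_y\|_{-a_y}.
\end{equation}

We bound the Hellinger distance by coupling through a change of measure, as
in~\cite{GW}. Condition on $(X_0,X_0')$. By controllability, there is a solution of
$\dot\xi=A\xi+Eb$ on $[0,1]$ with
\[
\xi_0=X_0'-X_0,\qquad\xi_1=0,\qquad|\xi_t|+|b_t|\lesssim|\xi_0| .
\]
The process $X+\xi$ starts at $X_0'$ and ends at $X_1$. It solves the equation of
the $\theta'$-loop with $dW$ replaced by $dW+k_t\,dt$, where
\[
k_t=b_t+\Theta\big(\pi_\theta(X_t)-\pi_{\theta'}(X_t+\xi_t)\big),\qquad
|k_t|\lesssim|\xi_0|+|\pi_\theta-\pi_{\theta'}|(X_t).
\]
In particular, $k$ is conditionally bounded. By Girsanov's theorem, the conditional
law of $X_1$ has relative entropy at most $\frac12\EE_0\int_0^1|k_t|^2dt$ with
respect to that of $X_1'$. Joint convexity of relative entropy and~\eqref{eq:dist}
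give
\[
\|\sqrt{\nu_\theta}-\sqrt{\nu_{\theta'}}\|_{L^2}^2
\le\mathrm{KL}(\nu_\theta\,\|\,\nu_{\theta'})\lesssim\mathsf d^2 .
\]
Inserting this in \eqref{eq:hell} and~\eqref{eq:sum} yields
\begin{equation}\label{eq:stab}
\dist(\theta,\theta')\lesssim\|\tilde f_u\|_1+\|\tilde f_y\|_{-a_y}.
\end{equation}
With~\eqref{eq:Jgap}, this proves~\eqref{eq:model}. \qed

\subsection{Analysis of the Learning Error and Proof of
Theorem~\ref{thm:regret}(i)}\label{ap:upper}

Fix $z\in\mathcal U$. We first show that the estimate based on $N$ reports
satisfies
\begin{equation}\label{eq:risk}
\EE\|\bar f-f\|_{-a}^2\lesssim\cE_z(N).
\end{equation}
The bias--variance calculation is the usual one for weak norms; compare
\cite{Singh}.

Under Framework~1, $u-Kx$ is bounded. So $x$ stays within a bounded distance of the
Gaussian $0$-loop $x^0$. For large $\varrho_1$ it follows that
\[
\sum_{k\le N}(1-\iota_k)\le4\varrho_1^{-2}\sum|x^0_{t-\delta}|^2,
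\]
where the last sum runs over the $N$ report times. These times are
$\Delta$-separated, and the correlations of $x^0$ decay exponentially. Fix
$\varrho_1$ so large that the right side has mean at most $N/4$. Its variance is
$O(N)$. By Chebyshev's inequality, the event $\Omega=\{\sum_{k\le N}\iota_k\ge N/2\}$
has probability $1-O(1/N)$. The class is bounded in $H^{-a}$, so the complement of
$\Omega$ contributes $O(1/N)$ to~\eqref{eq:risk}.

The feedback does not switch during the interval of length $\delta$ before a
report. By \eqref{eq:gauss} and~\eqref{eq:push}, $\rho_k$ exists, and
$\rho_k\ge c$ on $\cD$ when $\iota_k=1$. Hence the variables
\[
\iota_k\Big(\frac{Y_k\mathbf 1_\cD(z_k)\overline{b_l(z_k)}}{\rho_k(z_k)}-f[l]\Big)
\]
are martingale differences with uniformly bounded second moments. Therefore
\[
\EE\big[\mathbf 1_\Omega|\bar\alpha_l-f[l]|^2\big]\lesssim1/N .
\]

For functions supported in $\cD$, the quantity $\sum_l\jb{l}^{-2a}|f[l]|^2$ is
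equivalent to $\|f\|_{-a}^2$. For $f\in\cF_z$, the part of this sum with
$|l|>\Lambda$ is $O(\Lambda^{-2(s+a)})$. The true $f$ is a candidate
in~\eqref{eq:fit}, so the triangle inequality gives
\[
\EE\|\bar f-f\|_{-a}^2\lesssim
\Lambda^{-2(s+a)}+\frac1N\sum_{|l|\le\Lambda}\jb{l}^{-2a}\lesssim\cE_z(N).
\]
This is~\eqref{eq:risk}. It also holds for the initial model, with $N=0$.

Let $(\tau,\tau']$ be an interval between consecutive updates, truncated at $T$.
Condition on the past at $\tau$, which fixes $\bar\theta$. Start a
$\bar\theta$-loop and a $\theta$-loop at time $\tau$ from their joint stationary
law, and drive both by $W$. By Lemma~\ref{lem:feedback}(iii), $x$ and $x^*$
approach these loops exponentially in mean square. All four states have bounded
second moments. Hence
\[
\EE\int_\tau^{\tau'}|u-u^*|^2dt\lesssim
1+(\tau'-\tau)\,\EE\dist(\theta,\bar\theta)^2 .
\]
The current estimate of cost $z$ uses at least half of its reports. So
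\eqref{eq:stab} and~\eqref{eq:risk} give
\[
D_T\lesssim1+\sum_{z\in\mathcal U}\log\big(1+N_z(T)\big)+I_T .
\]
The count $N_z$ keeps each value $N<N_z(T)$ for a time at least $\Delta$, and
$\cE_z(N)\ge1/(N+3)$. Thus the logarithms are $\lesssim1+I_T$.
Lemma~\ref{lem:regret} completes the proof. \qed

\subsection{A Family of Costs with Well-Separated Feedbacks}

We first linearize $\theta\mapsto\pi_\theta$ near the quadratic cost. The proof
uses the mild form of the Hamilton--Jacobi equation; compare~\cite{GM}.

\begin{lemma}\label{lem:linear}
Let $\eta>0$ be small enough. Suppose that the components of
$\theta,\theta'\in\cF$ have $C^1$ norm at most $\eta$. Then, for each $\varrho$,
\[
\|\nabla\tilde f_u(\pi_\theta)+S\tilde f_y\|_{L^2(\ball_\varrho)}\lesssim_\varrho
\|\pi_\theta-\pi_{\theta'}\|_{L^2(\ball_\varrho)}
+\|\tilde f_u\|_0+\eta\|\tilde f_y\|_{-a_y},
\]
with a constant independent of $\eta$.
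\end{lemma}

\begin{proof}
Put
\[
\cL(x,v)=\tfrac12v^\top Rv+f_u(Kx+v)+f_y(Cx),\qquad
\cH(x,Z)=\min_v\big(\cL(x,v)+v\cdot Z\big).
\]
The minimizer is unique and solves
\begin{equation}\label{eq:foc}
Rv+\nabla f_u(Kx+v)+Z=0 .
\end{equation}
Thus $|\nabla_Z\cH|=|v|\lesssim|Z|+\eta$, and $|\cH(x,0)|\lesssim\eta$. By
Lemma~\ref{lem:K}, the map $Z\mapsto\cK[\cH(\cdot,Z(\cdot))]$ is a contraction on a
ball of radius $O(\eta)$ in the space of bounded continuous functions. Let
$Z_\theta$ be its fixed point. Put $\cH_\theta(x)=\cH(x,Z_\theta(x))$, and let
$\check v(x)=O(\eta)$ be the corresponding minimizer.

We check that $\check v=v_\theta$. Let $u=Kx+v$ with $v$ bounded and adapted. Apply
the LQR completion of squares, and~\eqref{eq:shaping} with $F=\cH_\theta$:
\[
\frac{\Cost_T(u)}T=J_0(0)+\int\cH_\theta\,d\nu_0
+\frac1T\,\EE\int_0^T\big[\cL(x_t,v_t)+v_t\cdot Z_\theta(x_t)-\cH_\theta(x_t)\big]dt
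+o(1).
\]
The bracket is nonnegative, and it vanishes only when $v_t=\check v(x_t)$. The
feedback $Kx+\check v(x)$ has a weak solution by Girsanov's theorem, and along it
the bracket is zero. By~\eqref{eq:gap}, $\pi_\theta$ has no larger average cost. So
the bracket at $v=v_\theta(x)$ has $\nu_\theta$-mean zero. Since $\nu_\theta$ has
full support and both maps are continuous, $v_\theta=\check v$.

Write $\tilde Z=Z_\theta-Z_{\theta'}$. Testing each minimum with the other
minimizer gives
\[
|\cH_\theta-\cH_{\theta'}-\tilde f_y(C\,\cdot)|
\le|\tilde f_u(\pi_\theta)|+|\tilde f_u(\pi_{\theta'})|+c^{-1}\eta|\tilde Z| .
\]
Use the $L^2(\nu_0)$ bound on $\cK$ together with~\eqref{eq:push}:
\[
\|\tilde Z-S\tilde f_y\|_{L^2(\nu_0)}\lesssim
\|\tilde f_u\|_0+\eta\|\tilde Z\|_{L^2(\nu_0)} .
\]
For small $\eta$, the triangle inequality and Proposition~\ref{prop:S}(i) allow us
to replace the last term by $\eta\|\tilde f_y\|_{-a_y}$. Finally, subtracting the
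two versions of~\eqref{eq:foc} gives
$|\nabla\tilde f_u(\pi_\theta)+\tilde Z|\lesssim|\pi_\theta-\pi_{\theta'}|$. The
density of $\nu_0$ is bounded below on $\ball_\varrho$, and the lemma follows.
\end{proof}

Now fix $z\in\mathcal U$, write $(d,s,a)=(d_z,s_z,a_z)$, and set the other
component of $\theta$ to zero. For $z=y$, keep the notation~\eqref{eq:semi}. For
$z=u$, use~\eqref{eq:semi} with $\chi=1$, $a=-1$, and any $\mathbf e\ne0$.

Choose an integer $\bar a\ge a+1$ and a nonzero $\omega_0\in C_c^\infty((0,1)^d)$.
Put $\omega=(\mathbf e\cdot\nabla)^{\bar a}\omega_0$. For $j\ge j_0$, let
$\lambda_j=L^j$, where $L\ge2$ and $j_0$ are chosen below. Let $i$ range over the
points of $\mathbb Z^d$ with $(i+[0,1]^d)/\lambda_j\subset\cD$. Their number is of
order $\lambda_j^d$. For coefficients
$|\alpha_{ji}|\le\eta_j:=\eta\lambda_j^{-s-d/2}$, define
\[
h_j(z)=\sum_i\alpha_{ji}\lambda_j^{d/2}\omega(\lambda_jz-i),\qquad
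f_\alpha=\chi^{-1}\sum_{j\ge j_0}h_j,\qquad
\|\alpha\|_*^2=\sum_{j\ge j_0}\lambda_j^{-2a}|\alpha_j|^2,
\]
where $\alpha_j=(\alpha_{ji})_i$. We write $\pi_\alpha$ for the corresponding
feedback.

\begin{lemma}\label{lem:family}
One can choose $L$, $\varrho_2$, $j_0$, and $\eta$ so that every $f_\alpha$ belongs
to $\cF_z$ and
\[
\|\pi_\alpha-\pi_{\alpha'}\|_{L^2(\ball_{\varrho_2})}\gtrsim\|\alpha-\alpha'\|_* .
\]
\end{lemma}

\begin{proof}
The derivatives of $h_j$ of order $k$ are $O(\eta\lambda_j^{k-s})$. The scales are
geometric and $s$ is not an integer, so $\|f_\alpha\|_{C^s}\lesssim\eta$. Since
$R,Q\succ\mu I$, it follows that $f_\alpha\in\cF_z$ for small $\eta$.

For each $\kappa\ge-\bar a$ we have
\begin{equation}\label{eq:scale}
\|h_j\|_\kappa\lesssim_\kappa\lambda_j^\kappa|\alpha_j| .
\end{equation}
For integers $\kappa\ge0$, this holds because the supports are disjoint. For
$\kappa=-\bar a$, it holds by the choice of $\omega$. The other values follow by
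interpolation. Disjoint supports and Cauchy--Schwarz also give
\[
\lambda_j^2|\alpha_j|^2\lesssim\|\mathbf e\cdot\nabla h_j\|_0^2
\lesssim[h_j]\,\|h_j\|_{a+2},
\]
so $[h_j]\gtrsim\lambda_j^{-a}|\alpha_j|$.

For $j<j'$, the inner products of $h_j$ and $h_{j'}$ associated with $[\cdot]$ and
with $\|\cdot\|_{-a}$ are
\[
\lesssim\|h_j\|_{1-a}\|h_{j'}\|_{-1-a}
\lesssim L^{j-j'}\,\lambda_j^{-a}|\alpha_j|\,\lambda_{j'}^{-a}|\alpha_{j'}| .
\]
Their sum is $O(L^{-1})\|\alpha\|_*^2$. Fix $L$ large. Since $\chi^{-1}$ is smooth
and all supports lie in $\cD$,
\[
[\chi f_\alpha]\gtrsim\|\alpha\|_*,\qquad
\|f_\alpha\|_{-a}\lesssim\|\alpha\|_*,\qquad
\|f_\alpha\|_{-a-1}\lesssim\lambda_{j_0}^{-1}\|\alpha\|_* .
\]
The constants do not depend on $j_0$ or $\eta$. By linearity, the same estimates
hold for $\tilde f=f_\alpha-f_{\alpha'}$ and $\alpha-\alpha'$.

If $z=y$, apply Proposition~\ref{prop:S}(ii) with a small fixed $\epsilon$, and put
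$\varrho_2=\varrho_\epsilon$. If $z=u$, put $\varrho_2=\varrho_0$ and
use~\eqref{eq:push} to get
$\|\nabla\tilde f(\pi_\alpha)\|_{L^2(\ball_{\varrho_2})}\gtrsim[\tilde f]$. In both
cases, Lemma~\ref{lem:linear} yields
\[
\|\alpha-\alpha'\|_*\lesssim\|\pi_\alpha-\pi_{\alpha'}\|_{L^2(\ball_{\varrho_2})}
+(\lambda_{j_0}^{-1}+\eta)\|\alpha-\alpha'\|_* .
\]
Take $j_0$ large and $\eta$ small.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\emph{Sharpness in Theorem~\ref{thm:model}.} Let $\alpha$ have a single nonzero
coefficient, at scale $j$, and let $\theta'=0$. By \eqref{eq:Jgap},
\eqref{eq:dist}, and Lemmas~\ref{lem:density} and~\ref{lem:family}, the loss is
$\gtrsim\lambda_j^{-2a}|\alpha_j|^2$. By~\eqref{eq:scale},
$\|f_\alpha\|_\kappa^2\lesssim\lambda_j^{2\kappa}|\alpha_j|^2$ for
$-a-1\le\kappa<-a$. Letting $j\to\infty$ rules out these exponents, and hence all
smaller ones. \qed

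\medskip\noindent
\emph{Proof of Theorem~\ref{thm:regret}(ii).} It suffices to treat one
$z\in\mathcal U$ at a time. Draw the coefficients independently, with $\alpha_{ji}$
having density $\eta_j^{-1}\cos^2(\pi\alpha/(2\eta_j))$ on $[-\eta_j,\eta_j]$. From
now on, all expectations, including the one in $D_T$, also average over this prior.

Call a window $[t,t+\delta]\subset[0,T]$, with $t\in\delta\mathbb N$, \emph{free}
if no report arrives in its interior. For a free window, put
\[
\mathsf D_t=\EE\int_t^{t+\delta}|u-u^*|^2d\tau+\EE|x_t-x_t^*|^2 .
\]
Since $A$ is Hurwitz, $\sum_t\mathsf D_t\lesssim D_T$. We will prove that
\begin{equation}\label{eq:window}
\mathsf D_t\gtrsim\cE_z(N_z(t)).
\end{equation}
Because $2\delta\le\Delta$, at least one of any two consecutive windows is free.
The function $\cE_z$ is nonincreasing and at most one. So~\eqref{eq:window} implies
$D_T\ge c\int_0^T\cE_z(N_z(t))\,dt-c^{-1}$. Lemma~\ref{lem:regret} then bounds the
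average regret from below, and hence also its supremum.

If $\EE|x_t-x_t^*|^2\ge1$, then~\eqref{eq:window} is immediate. Otherwise
$\EE|x_t|^2\lesssim1$. For a fixed large $\varrho_3$, the event
$\Omega_t=\{|x_t|\le\varrho_3\}$ then has probability at least $1/2$.

\emph{Step 1: from tracking to estimation.} Let $\mathcal O_t$ be the information
of the controller at time $t$. Given $\mathcal O_t$, draw an independent copy
$\alpha'$ of $\alpha$ from the posterior law. On the window, let $(X,U)$ and
$(X',U')$ be the loops for $\alpha$ and $\alpha'$, both started from $x_t$ and
driven by $W$. Lemma~\ref{lem:feedback}(iii) gives
$\EE\int_t^{t+\delta}|u-U|^2d\tau\lesssim\mathsf D_t$.

On a free window, $u$ is a function of $\mathcal O_t$ and of the new increments of
$W$. These increments are independent of $(\mathcal O_t,\alpha,\alpha')$. Hence
$(u,U)$ and $(u,U')$ have the same law, and
$\EE\int_t^{t+\delta}|U-U'|^2d\tau\lesssim\mathsf D_t$. Moreover,
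\[
|\pi_\alpha-\pi_{\alpha'}|(X_\tau)\lesssim|U_\tau-U'_\tau|+|X_\tau-X'_\tau|,
\qquad|X_\tau-X'_\tau|\lesssim\int_t^\tau|U-U'| .
\]
Condition on $(\mathcal O_t,\alpha,\alpha')$. By~\eqref{eq:gauss}, on $\Omega_t$
the density of $X_\tau$ is bounded below on $\ball_{\varrho_2}$ for
$\tau-t\in[\delta/2,\delta]$. Lemma~\ref{lem:family} now gives
\begin{equation}\label{eq:post}
\mathsf D_t\gtrsim\EE\big[\mathbf 1_{\Omega_t}\|\alpha-\alpha'\|_*^2\big]
=2\sum_{j,i}\lambda_j^{-2a}\,
\EE\big[\mathbf 1_{\Omega_t}(\alpha_{ji}-\alpha^\circ_{ji})^2\big],
\end{equation}
where $\alpha^\circ_{ji}=\EE[\alpha_{ji}\mid\mathcal O_t]$.

\emph{Step 2: the van Trees argument~\cite{GL}.} Put $N=N_z(t)$. Given $W$ and the
seed, each evaluation point $z_k$ is a function of the earlier reports. This
remains true when the controller chooses the points freely. So the likelihood is a
product of Gaussian densities. Let $\mathsf s_{ji}$ be the derivative in
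$\alpha_{ji}$ of the logarithm of prior times likelihood. Its terms are
orthogonal, and therefore
\[
\EE\,\mathsf s_{ji}^2=\pi^2\eta_j^{-2}
+\sigma^{-2}\lambda_j^d\,\EE\sum_{k\le N}\chi(z_k)^{-2}\omega(\lambda_jz_k-i)^2 .
\]
The supports at one scale are disjoint, so
$\sum_i\EE\,\mathsf s_{ji}^2\lesssim\lambda_j^d(N+\eta_j^{-2})$.

Both $\Omega_t$ and $\alpha^\circ_{ji}$ are functions of the data. Integration by
parts in $\alpha_{ji}$ gives
\[
\EE\big[\mathbf 1_{\Omega_t}(\alpha^\circ_{ji}-\alpha_{ji})\,\mathsf s_{ji}\big]
=\PP(\Omega_t)\ge\tfrac12 .
\]
By Cauchy--Schwarz, each expectation on the right of~\eqref{eq:post} is at least
$1/(4\,\EE\,\mathsf s_{ji}^2)$. Sum over $i$, using the inequality between the
harmonic and arithmetic means. Since $\eta$ is fixed,
\[
\mathsf D_t\gtrsim\sum_{j\ge j_0}\frac{\lambda_j^{d-2a}}{N+\lambda_j^{2s+d}} .
\]

\emph{Step 3: the three regimes.} The first term of this sum is $\gtrsim1/(N+3)$.
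This settles the case $d<2a$, and also bounded $N$. Let $N$ be large. If $d=2a$,
the number of scales with $\lambda_j^{2s+d}\le N$ is of order $\log N$, and each
contributes at least $1/(2N)$. If $d>2a$, a scale with $\lambda_j$ of order
$N^{1/(2s+d)}$ contributes $\gtrsim N^{-2(s+a)/(2s+d)}$. This
proves~\eqref{eq:window}, and hence the theorem. Corollary~\ref{cor:periodic}
follows by evaluating $I_T$ when $N_z(t)$ grows linearly. \qed

\end{document}
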